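# Hereditary Goal Asymmetry and Proof Size: DPLL and Resolution on Arbitrary Undirected Road Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoffmann, Gomes and Selman observed that SAT solvers prove a plan optimal more easily when the costliest single goal accounts for a large fraction, *AsymRatio*, of the plan length. We show that a hereditary version of this parameter governs proof size on every instance of an NP-hard domain: visiting a set of goal nodes in a connected undirected graph with $N$ nodes. Let $1/\kappa$ be the least AsymRatio obtainable by dropping goals and moving the start node. In their simplified Graphplan-based encoding, the logarithms of the smallest resolution and DPLL proof sizes for optimality both lie between $\Omega(\kappa/\log^3N)-O(\log N)$ and $O(\kappa\log^{11}N)$. A min-max version of $\kappa$ gives the same bounds at every smaller plan length bound. Since $\kappa$ can be approximated within a factor of 2 in polynomial time, the exponent of the optimality proof is efficiently predictable up to polylogarithmic factors. We extend the bounds to $k$ parallel vehicles, losing a factor $k$ on each side. For transportation tasks with reversible moves, including Logistics and Gripper, we prove a resolution lower bound in terms of the original AsymRatio.

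## 1. Introduction

SAT solvers refute some very large formulas quickly and fail on others that are far smaller. Many structural parameters have been proposed to explain this. Most of them either correlate with running time in experiments or give a sufficient condition for short proofs. One would like a parameter, defined on the application, that bounds proof size from both sides on every instance.

Planning is a natural place to look for one. A SAT-based planner establishes that a plan with $m$ steps is optimal by refuting a formula asserting that $m-1$ steps suffice. Hoffmann, Gomes and Selman [HGS07] proposed to measure the difficulty of this refutation by

$$\mathit{AsymRatio}=\frac{\max_{g\in G}\mathit{cost}(g)}{m},$$

where $G$ is the set of goals and $\mathit{cost}(g)$ is the number of steps needed for $g$ alone. They hypothesized that low values make proofs large, and found experimental support in eight of ten benchmark domains. They also proved a doubly exponential gap between the two extremes of a synthetic domain, MAP, whose road map is a star with one long branch. They did not seek a general theorem, and their "red herring" example shows that the hypothesis can fail. They asked for a more robust measure of the interaction between goals.

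We give such a measure for the domain obtained from MAP by allowing any undirected road map and any goal set.

### 1.1. Hereditary Goal Asymmetry

Start at the center of a star whose $n$ leaves are goals. Then $\mathit{AsymRatio}=1/(2n-1)$, and proving optimality is hard. Now attach a path of length $n^2$ with one more goal at its end. The ratio rises to $n/(n+2)$, although the difficulty at the star remains.

The remedy is to take the least AsymRatio over all *sub-tasks*, where a sub-task keeps some of the goals and may start anywhere. We write $\kappa$ for the reciprocal of this minimum. Large $\kappa$ is the *symmetrical case*: somewhere, at some scale, a group of goals is individually cheap and jointly expensive. Small $\kappa$ is the *asymmetrical case*.

### 1.2. Results Overview

Our main result, Theorem 5.2, says that on every undirected road map the logarithm of the best proof size is $\kappa$, up to polylogarithmic factors. This holds for both resolution and DPLL. So every symmetrical sub-task makes the optimality proof hard, whatever the rest of the map looks like. Conversely, symmetrical sub-tasks are the only source of hardness at this level of precision.

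The theorem also covers plan length bounds $b<m-1$. There a refutation may ignore some goals, and the exponent is the least $\kappa$ of a goal set that still needs more than $b$ steps.

Two consequences follow for this domain. A spanning tree computation predicts the exponent of the optimality proof, and clause learning improves the exponent of the best DPLL proof by at most a polylogarithmic factor. A version for several vehicles classifies the red herring correctly. For transportation tasks with reversible moves we prove a lower bound only, with exponent $1/\mathit{AsymRatio}$ up to logarithmic factors.

The results concern the encodings of Section 3 and the best possible branching choices. The logarithmic losses are large, so the bounds are asymptotic and do not separate polynomial from quasi-polynomial size. On MAP itself, the upper bound of [HGS07] is much sharper than ours.

Sections 2 and 3 give background and notation. Section 4 treats transportation tasks. Section 5 presents the main theorem, Section 6 its consequences, and Section 7 the extension to several vehicles. Section 8 concludes. The longer proofs are explained in the text and given in full in Appendix A.

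## 2. Related Work

The closest work is [HGS07]. Its lower bound for MAP treats time steps as pigeon holes and appeals to Razborov's theorem on perfect matching formulas [Raz04]. We use the same theorem, and our Lemma A.2 generalizes their translation of resolution steps. The new issue on the lower bound side is to find the holes in an arbitrary task. Our upper bound uses a different method from their backdoor constructions. Domshlak, Hoffmann and Sabharwal [DHS09] also study resolution size in planning, comparing tasks with their abstractions.

In proof complexity, Shekhovtsov, Sokolov and Zakharov [SSZ26] prove $2^{N/\mathrm{polylog}\,N}$ lower bounds for Hamiltonian-type formulas on strong expanders. Their formulas forbid repeated nodes and ours do not, so neither result contains the other. A precedent for two-sided bounds on whole graph classes is provided by bounded-degree Tseitin formulas, whose regular resolution size is governed by treewidth [AR11, dCM21]. In our domain, even binary trees are hard.

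Work on SAT solving has produced sufficient conditions for short proofs, such as backdoors [WGS03] and proofdoors [SLVG26]. For general CNFs, even a very rough approximation of resolution size is NP-hard [AM20]. An efficient predictor must therefore use some knowledge of the application.

Finally, $\kappa$ is a relative of the packedness of curves [DHW12], which compares the length inside a ball with its radius. Packedness gives small separators [DGRSW25], and separators give exact algorithms for geometric travelling salesman problems [SS17]. Rerouting a tour inside a region while fixing its boundary crossings is a familiar device [Aro98], which we use as well. However, an optimization algorithm needs few crossings only for one good tour. A refutation must exclude all short walks, including those that cross a given separator very often.

## 3. Preliminaries

A STRIPS task $P$ has an initial set of facts $I$, a goal set $G$, and actions. Each action has preconditions, add effects and delete effects, the last two being disjoint. In the *sequential* semantics, a plan step contains at most one action. In the *parallel* semantics, it contains any set of actions none of which deletes a precondition or add effect of another. Steps may be empty. Costs and the optimal plan length $m$ count steps in the semantics being used.

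We use the simplified Graphplan-based encoding $\phi(P,b)$ of [HGS07]. For each fact $p$, add an action $\text{NOOP-}p$ that requires and adds $p$. An action is *present* at step 1 if its preconditions lie in $I$. It is present at step $t>1$ if each precondition is added by an action present at $t-1$. There is a variable $a(t)$ whenever $a$ is present at $t\le b$. The clauses are as follows.

- **Precondition clauses.** For $t>1$ and each precondition $p$ of $a$, the variable $a(t)$ implies that some action adding $p$ is true at $t-1$.
- **Goal clauses.** For each $g\in G$, some action adding $g$ is true at $b$.
- **Mutex clauses.** Two actions are not both true at a step if one deletes a precondition or add effect of the other. In the sequential encoding, the same holds for any two non-NOOP actions.

An executable sequence of $b$ steps *induces* an assignment: its actions are true at their steps, $\text{NOOP-}p(t)$ is true iff $p$ holds before and after step $t$, and all else is false. This assignment satisfies the precondition and mutex clauses.

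Write $\mathrm{Res}(\phi)$ and $\mathrm{DPLL}(\phi)$ for the sizes of the smallest resolution refutation and the smallest DPLL tree with unit propagation. We use two standard facts. A decision tree whose leaves falsify clauses yields a DPLL tree that is no larger. A DPLL tree of size $s$ on $n$ variables yields a tree-like resolution refutation of size $O(ns)$. Logarithms are binary, and all implied constants are absolute.

## 4. Goal Asymmetry in Transportation Benchmarks

We begin with a setting in which the original AsymRatio already forces large proofs.

**Definition 4.1.** A task has *round trips of length $\ell$* if the following holds. There are pairwise disjoint fact sets $F_g\ni g$, for $g\in G$. Facts in $F_g$ are *private* to $g$, and facts in no $F_g$ are *shared*. For each $g$ there is an $\ell$-step sequence $\pi_g$, executable in $I$, such that:

1. no action of $\pi_g$ requires or deletes a fact private to another goal;
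2. after $\pi_g$, the goal $g$ and all shared facts of $I$ hold.

**Theorem 4.2 (Round trips, Resolution LB).** *Let $P$ have round trips of length $\ell$, let $|G|\ge2$, and let $1\le b<m$. In both the sequential and the parallel encoding,*

$$\mathrm{Res}(\phi(P,b))\ \ge\ |G|^{-O(1)}\exp\Omega\!\left(\frac{b}{\ell\log^2|G|}\right).$$

The proof divides the available time into $\lfloor b/\ell\rfloor$ slots. Any goal fits into any slot, so a refutation must show that the goals cannot be matched to the slots.

Call a task a *reversible transportation task* if initially empty vehicles move on undirected road maps without consuming resources, they load and unload packages (possibly subject to capacities), and the goals are package destinations. Logistics, Gripper and Ferry have this form.

**Corollary 4.3 (Transportation, Resolution LB).** *Every solvable reversible transportation task with $|G|,m\ge2$ satisfies, in both encodings,*

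$$\mathrm{Res}(\phi(P,m-1))\ \ge\ |G|^{-O(1)}\exp\Omega\!\left(\frac{1}{\mathit{AsymRatio}\cdot\log^2|G|}\right).$$

*Proof.* Let $F_g$ consist of the facts mentioning the package of $g$. Take an optimal plan for $g$ that touches no other package, and then undo its vehicle moves in reverse order. After padding, these are round trips of length $2\max_g\mathit{cost}(g)$. ∎

## 5. Analyzing Goal Asymmetry on Arbitrary Road Maps

### 5.1. Domain Definition

A *routing task* consists of a connected undirected graph on a set $V$ of $N$ nodes, a start node $v_0$, and goal nodes $G\subseteq V\setminus\{v_0\}$. For adjacent $x,y$, the action $\text{move-}x\text{-}y$ requires and deletes $\text{at-}x$, and adds $\text{at-}y$ and $\text{visited-}y$. The initial state is $\{\text{at-}v_0\}$, and the goal facts are $\text{visited-}g$ for $g\in G$. We use the sequential encoding. The domain contains MAP, and optimal planning in it is NP-hard, since it contains Hamiltonian path.

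Let $d$ be graph distance and $B(v,r)$ the set of nodes within distance $r$ of $v$. A *walk* of length $b$ is a sequence $x_0,\dots,x_b$ with $d(x_{t-1},x_t)\le1$, so waiting is allowed. Let $\mathit{cost}(v,S)$ be the least length of a walk from $v$ that contains all of $S$. Then $m=\mathit{cost}(v_0,G)<2N$.

**Definition 5.1.** Put $\kappa(\emptyset)=0$. For nonempty $S\subseteq G$ and for $b<m$, put

$$\kappa(S)=\max_{v\in V,\ \emptyset\ne S'\subseteq S\setminus\{v\}}\ \frac{\mathit{cost}(v,S')}{\max_{g\in S'}d(v,g)},\qquad\quad \kappa_b=\min_{S\subseteq G:\ \mathit{cost}(v_0,S)>b}\kappa(S).$$

The fraction is the reciprocal of the AsymRatio of the sub-task with start $v$ and goals $S'$. Note that $1\le\kappa_b\le\kappa(G)$.

**Theorem 5.2 (Routing, Resolution and DPLL size).** *There are constants $c_1,c_2>0$ such that, for every routing task $P$ and every $1\le b<m$, both $\log\mathrm{Res}(\phi(P,b))$ and $\log\mathrm{DPLL}(\phi(P,b))$ lie between*

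$$\frac{c_1\kappa_b}{\log^3N}-c_2\log N\qquad\text{and}\qquad c_2\,\kappa_b\log^{11}N.$$

*For $b=m-1$, the same bounds hold with $\kappa(G)$ in place of $\kappa_b$.*

This follows from Theorems 5.3 and 5.5 and the simulation of DPLL by resolution.

### 5.2. Symmetrical Case

**Theorem 5.3 (Symmetrical case, Resolution LB).** *For every routing task and $1\le b<m$,*

$$\mathrm{Res}(\phi(P,b))\ge N^{-O(1)}\exp\Omega(\kappa_b/\log^3N).$$

*For $b=m-1$, one may replace $\kappa_b$ by $\kappa(G)$.*

Exhibiting a hard sub-task is not enough, because the other goals might permit a short refutation. We must accommodate all goals at once.

Take a maximal goal set whose $\kappa$ is below $\kappa_b$. Some walk visits it within $b$ steps. By maximality, each omitted goal lies in a ball to which this walk returns many times. We cut out some of the excursions between returns, and spend the saved time on free round trips from the centers of these balls. Every goal is then either still on the walk or reachable in many different round trips. These round trips serve as the holes of a matching formula.

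### 5.3. Asymmetrical Case

The upper bound rests on a statement that does not involve formulas. A *query* to an unknown walk reveals its position at a chosen time.

**Theorem 5.4 (Finding a missed goal).** *Fix a routing task, $S\subseteq G$, and $0\le b<\mathit{cost}(v_0,S)$. There is a deterministic procedure that, for any walk of length $b$ from $v_0$, makes $O(\kappa(S)\log^{10}N)$ queries and returns a node of $S$ that the walk does not visit.*

Only queries are counted here. Computation between them is free.

**Theorem 5.5 (Asymmetrical case, DPLL UB).** *For every routing task and $1\le b<m$,*

$$\mathrm{DPLL}(\phi(P,b))\le\exp O(\kappa_b\log^{11}N).$$

The procedure maintains a region in which the walk has too little time for the goals. When such a region is cut in two, one part inherits this property. In a region of diameter $r$ where the walk spends time $T$, a cut costs about $T/r$ queries. The danger is that $T/r$ might double each time $r$ is halved.

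To prevent this we count *loops*, which are long pieces of the walk that end close to where they began. A large value of $T/r$ produces many loops. Only $O(\kappa)$ of them can stay inside the region, since otherwise the time they waste would suffice for all its goals. The others must have been severed by earlier cuts. We choose every cut so that it severs only about $\kappa$ loops, and we can do so without seeing the loops. Thus $T/r$ grows additively from one cut to the next.

## 6. Predicting Proof Size

**Corollary 6.1 (Prediction).** *Given a routing task with $m\ge2$, one can compute in polynomial time a number that is within a factor $(\log N)^{O(1)}$ of both $\log(N\cdot\mathrm{Res}(\phi))$ and $\log(N\cdot\mathrm{DPLL}(\phi))$, where $\phi=\phi(P,m-1)$.*

*Proof.* By monotonicity of cost, $\kappa(G)$ is the maximum of $\mathit{cost}(v,G\cap B(v,r))/r$ over nodes $v$ and integers $1\le r<N$. Each of these costs is between one and two times the weight of a minimum spanning tree on $\{v\}\cup(G\cap B(v,r))$ under $d$. Apply Theorem 5.2. ∎

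The computation does not require knowing $m$.

**Corollary 6.2 (DPLL versus resolution).** *For every routing task and $1\le b<m$, the formula $\phi=\phi(P,b)$ satisfies $\mathrm{DPLL}(\phi)\le(N\cdot\mathrm{Res}(\phi))^{O(\log^{14}N)}$.*

*Proof.* Theorem 5.3 gives $\kappa_b=O(\log^3N\cdot\log(N\cdot\mathrm{Res}(\phi)))$. Substitute this into Theorem 5.5. ∎

Clause learning produces resolution proofs [BKS04], so this also bounds its advantage over the best DPLL tree.

For concrete examples, let every node other than $v_0$ be a goal. Balls induce connected subgraphs, so $\kappa(G)=\Theta(\max_{v,\,r\ge1}|B(v,r)|/r)$. The size of the optimality proof is then governed by volume growth. In the table, $\tilde\Theta$ hides polylogarithmic factors.

| Road map | $\kappa(G)$ | Resolution and DPLL size |
|---|---|---|
| Grid of constant width | $\Theta(1)$ | at most quasi-polynomial |
| $n\times n$ grid | $\Theta(n)$ | $2^{\tilde\Theta(n)}$ |
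| $n\times n\times n$ grid | $\Theta(n^2)$ | $2^{\tilde\Theta(n^2)}$ |
| Complete binary tree | $\Theta(N/\log N)$ | $2^{\tilde\Theta(N)}$ |

## 7. The Red Herring Revisited

The red herring of [HGS07] has two vehicles moving in parallel on separate maps. To cover it, consider solvable tasks with $k\le N$ vehicles on an undirected graph that may be disconnected. Each vehicle has its own at-facts and moves. The visited-facts are common, and no goal is a start node. Two moves are mutex iff they belong to the same vehicle, and mutexes with NOOPs are as before.

Define $\kappa(S)$ as before, using one-vehicle sub-tasks that lie in a single component. Let $\kappa_b$ be the least $\kappa(S)$ over sets $S\subseteq G$ that the vehicles cannot jointly visit in $b$ steps.

**Theorem 7.1 (Several vehicles).** *For such a task and $1\le b<m$, both $\log\mathrm{Res}(\phi(P,b))$ and $\log\mathrm{DPLL}(\phi(P,b))$ lie between*

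$$\Omega\!\left(\frac{\kappa_b}{k\log^3N}\right)-O(\log N)\qquad\text{and}\qquad O(k\,\kappa_b\log^{11}N).$$

In the basic red herring, $b=2n-2$. One vehicle must visit the $n$ leaves of a star. The other has a single goal at an adjustable distance of at most $b$, and this distance controls AsymRatio. A goal set is infeasible exactly when it contains all $n$ leaves. Hence $\kappa_b=\Theta(n)$ wherever the other goal is placed, in agreement with the unchanged difficulty of the formula.

## 8. Conclusions and Further Directions

For routing on undirected maps, the intuition of [HGS07] becomes a theorem once it is applied to all sub-tasks. Several questions remain.

- **The logarithmic factors.** Does bounded $\kappa$ guarantee resolution proofs of polynomial size?
- **Other domains.** For transportation we have only a lower bound. Pickups and deliveries couple distant regions, so our splitting argument does not apply. Both routing bounds also use the symmetry of distances.
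- **Other encodings.** Graphplan-based encodings do not force an action's add effects to be recorded. Our routing lower bound uses this to ignore goals passed on the way to other goals. We do not know whether it survives when such effect axioms are added.

## Appendix A. Proofs

For routing tasks, put $L=\lceil\log N\rceil+5$ throughout.

### A.1. Reduction to Matching Formulas

For a graph $\Gamma$, the formula $PM(\Gamma)$ has a variable $y_e$ for each edge. Its clauses are $\bigvee_{e\ni p}y_e$ for each vertex $p$, and $\neg y_e\vee\neg y_{e'}$ for distinct edges sharing a vertex.

**Theorem A.1 (Razborov [Raz04]).** *If $\Gamma$ is a simple graph with $n$ vertices and minimum degree $\delta$, every resolution refutation of $PM(\Gamma)$ has size $\exp\Omega(\delta/\log^2n)$.*

A *local substitution* from a CNF $\phi$ into $\Gamma$ gives each variable $z$ an *owner* vertex, and partitions the edges at the owner into two sets $A(z)$ and $A(\neg z)$. A matching *makes a literal true* if it contains an edge of that literal's set. So a matching that covers the owner of $z$ determines the value of $z$. The substitution is *sound* if, for each clause, there are at most two vertices such that every matching covering them makes some literal of the clause true.

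**Lemma A.2.** *If $\phi$ has a sound local substitution into a graph $\Gamma$ with $n$ vertices and minimum degree $\delta\ge1$, then $\mathrm{Res}(\phi)\ge n^{-O(1)}\exp\Omega(\delta/\log^2n)$.*

*Proof.* Translate a clause $C$ into the disjunction $C^*$ of all $y_e$ with $e$ in the set of some literal of $C$. The empty clause translates to itself. We derive the translation of each line of a refutation of $\phi$ from $PM(\Gamma)$ in $n^{O(1)}$ further steps. We allow weakening, which can be removed at no cost.

Let $C$ be a clause of $\phi$. Set the variables of $C^*$ to 0. For each of the vertices given by soundness, branch on its edges until one is true. This decision tree has size $n^{O(1)}$. At each leaf a clause of $PM(\Gamma)$ is false, since otherwise the true edges would form a matching that contradicts soundness. The tree therefore yields a derivation of a subclause of $C^*$.

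Now suppose $C\vee D$ is obtained from $C\vee z$ and $D\vee\neg z$. For each $e'\in A(\neg z)$, resolve $(C\vee z)^*$ with the clauses $\neg y_e\vee\neg y_{e'}$, for $e\in A(z)$, to get $C^*\vee\neg y_{e'}$. Resolving the results with $(D\vee\neg z)^*$ gives $C^*\vee D^*$. This takes $O(n^2)$ steps.

Theorem A.1 completes the proof. ∎

### A.2. Round Trips

*Proof of Theorem 4.2.* Let $h=\lfloor b/\ell\rfloor$. We may assume $h\ge1$, since otherwise the bound is trivial. Concatenating all the $\pi_g$ gives a plan, so $b<m\le\ell|G|$ and $h<|G|$. Divide the $b$ steps into $h$ consecutive slots of at least $\ell$ steps each. Let $\Gamma$ be the complete bipartite graph between goals and slots. It has minimum degree $h$ and fewer than $2|G|$ vertices.

Let $\alpha(g,j)$ be the assignment induced by running $\pi_g$ from the start of slot $j$ and idling otherwise. The goal $g$ owns all NOOP variables for facts in $F_g$. Every other variable is owned by the slot containing its step. The edge $(g,j)$ gives the variables owned by $g$ or $j$ their values in $\alpha(g,j)$.

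Observe that a variable which is true in $\alpha(g,j)$ and adds a fact of $F_g$ is owned by $g$ or $j$. We now check soundness.

*Goal clause for $g$.* Cover $g$, say by $(g,j)$. The assignment $\alpha(g,j)$ satisfies the clause. By the observation, so does the matching.

*Precondition clause for $a(t)$ and $p$.* Cover the owner of $a(t)$ and the slot of $t-1$. Suppose the edge $(g,j)$ makes $a(t)$ true.

- If $p$ is private, it is private to $g$. The observation supplies a true action at $t-1$ adding $p$.
- If $p$ is shared, then $t$ lies in slot $j$. If $t-1$ does too, the entire clause is owned by $j$ and is satisfied. Otherwise $t$ is the first step of the slot, so $p\in I$. By Definition 4.1(2), $p$ holds at the end of slot $j-1$ whichever goal occupies that slot. This gives a true variable at $t-1$ that adds $p$ and is owned by slot $j-1$.

*Mutex clause.* Cover both owners. One of the variables is a non-NOOP action $a(t)$. Suppose $(g,j)$ makes it true. By Definition 4.1(1), the other variable is not a NOOP for a fact private to another goal. So it is owned by $g$ or $j$, and it is false because $\alpha(g,j)$ satisfies the clause.

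Apply Lemma A.2. ∎

### A.3. Routing, Symmetrical Case

A *schedule* of length $b$ consists of times $0=t_0<\dots<t_q=b$ and *checkpoints* $y_0=v_0,y_1,\dots,y_q$ with $d(y_{j-1},y_j)\le t_j-t_{j-1}$. Its $j$-th *leg* consists of the steps $t_{j-1}+1,\dots,t_j$. This leg *serves* a node $g$ if

$$d(y_{j-1},g)+d(g,y_j)\le t_j-t_{j-1}.$$

The schedule is *$h$-flexible* if it has at least $h$ legs, and each goal is a checkpoint or is served by at least $h$ legs. Appending a waiting leg preserves this property.

**Lemma A.3.** *If $h\ge1$ and there is an $h$-flexible schedule of length at most $b<m$, then $\mathrm{Res}(\phi(P,b))\ge N^{-O(1)}\exp\Omega(h/L^2)$.*

*Proof.* Pad the schedule to length $b$. One side of a bipartite graph $\Gamma$ consists of the legs. The other side has the goals that are not checkpoints, each adjacent to the legs serving it, and $h$ dummy vertices adjacent to all legs. There are at most $5N$ vertices, and the minimum degree is at least $h$.

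For each edge, fix a walk that fills its leg and joins the leg's two checkpoints. If the other end of the edge is a goal, let the walk pass through that goal. Define the substitution as follows.

- A leg owns the move and NOOP-at variables of its steps. At each step, the only true one is the move or wait performed by the walk of the leg's matched edge.
- Let $g$ be a goal. If it is not a checkpoint, it owns the variables $\text{NOOP-visited-}g(t)$. If it is a checkpoint, they are owned by a fixed leg that ends at $g$ but does not start there. Such a leg exists since $g\ne v_0$. In either case, the walk of the owner's matched edge first moves into $g$ at some step $\tau$. The variable is true iff $t>\tau$.
- All other NOOP-visited variables have arbitrary owners and are always false.

Any choice of walks for the legs concatenates to a walk from $v_0$. Hence all actions declared true are present.

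The precondition clause of a move or wait at $t$ holds once the legs containing $t$ and $t-1$ are covered. A mutex clause holds once its leg is covered. For a goal $g$, cover the owner of its NOOP-visited variables. The matched edge makes the move into $g$ at $\tau$ true, along with all later NOOPs for $\text{visited-}g$. This satisfies the goal clause of $g$ and the precondition clauses of these NOOPs. The precondition clause of a false variable holds once its owner is covered.

So the substitution is sound, and Lemma A.2 applies. ∎

Now fix an integer $h\ge1$ and a walk $W$ from $v_0$ of length less than $2N$. For $0\le j\le L$, put

$$n_j=17h(L-j)+2.$$

Call $(v,j)$ *dense* if there are $n_j$ times, pairwise at least $3\cdot2^j$ apart, at which $W$ is in $B(v,2^j)$. Call $v$ *crowded* if some $(v,j)$ is dense. No pair $(v,L)$ is dense, because $W$ is too short.

**Lemma A.4.** *Let $1\le r\le N$. Suppose $W$ visits all of $S'\subseteq B(v,r)$, and $\mathit{cost}(v,S')\ge14n_0r$. Then every $g\in B(v,r)$ is crowded.*

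*Proof.* Choose $j$ with $2r\le2^j<4r$. Among the times at which $W$ is in $S'$, select the first. Then repeatedly select the earliest one that is at least $3\cdot2^j$ after the last selection.

Suppose $q$ times are selected. Then $S'$ is covered by $q$ subwalks of length less than $12r$ that start and end in $S'$. Linking them from $v$ by paths of length at most $2r$ gives $\mathit{cost}(v,S')\le14qr$. So $q\ge n_0\ge n_j$. Since $S'\subseteq B(g,2^j)$, the pair $(g,j)$ is dense. ∎

**Lemma A.5.** *If some node is crowded, there is a schedule strictly shorter than $W$, with at least $h$ legs, in which every node that is crowded or visited by $W$ is a checkpoint or is served by $h$ legs.*

*Proof.* For a crowded node $v$, take the largest $j$ for which $(v,j)$ is dense, and put $\rho_v=2^j$. The $n_j$ witnessing times delimit $n_j-1$ consecutive intervals, each of length at least $3\rho_v$. At most $n_{j+1}-1$ of these have length at least $6\rho_v$, since otherwise their left endpoints would make $(v,j+1)$ dense. So we can choose $n_j-n_{j+1}=17h$ intervals of length less than $6\rho_v$. Call them the *excursions* of $v$. During an excursion, $W$ stays in $B(v,4\rho_v)$.

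We next use the Vitali covering argument. Process the crowded nodes in order of non-increasing $\rho_v$. Make $v$ a *hub* if $d(v,v')>8\rho_{v'}$ for every earlier hub $v'$. Every crowded node then lies in $B(v,8\rho_v)$ for some hub $v$. The balls $B(v,4\rho_v)$ of different hubs are disjoint, so their excursions are disjoint too.

For each hub $v$, replace every excursion by a walk through $v$ that has the same endpoints and length at most $2\rho_v$. This saves at least $17h\rho_v$ steps. At one visit to $v$, insert $h$ legs from $v$ to $v$, each of length $16\rho_v$. Make every other step a leg of its own.

The resulting schedule is strictly shorter than $W$. Each leg inserted at $v$ serves all of $B(v,8\rho_v)$. These balls contain all crowded nodes and all nodes removed from $W$. The remaining nodes of $W$ are checkpoints. ∎

*Proof of Theorem 5.3.* Put $K=\kappa_b$ and $h=\lfloor(K-30)/(238L)\rfloor$. If $h<1$, the bound is trivial. Otherwise $14n_0=238hL+28\le K-2$.

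Let $S\subseteq G$ be inclusion-maximal with $\kappa(S)<K$. We have $S\ne G$. By the definition of $\kappa_b$, some walk $W$ from $v_0$ of length at most $b$ visits $S$.

Let $g\in G\setminus S$. By maximality, there are $v$, $1\le r<N$, and $S'\subseteq S$ with

$$S'\cup\{g\}\subseteq B(v,r)\qquad\text{and}\qquad \mathit{cost}(v,S'\cup\{g\})\ge Kr.$$

A round trip from $v$ to $g$ costs at most $2r$, so $\mathit{cost}(v,S')\ge(K-2)r$. By Lemma A.4, $g$ is crowded. Thus every goal is visited or crowded, and Lemma A.5 gives an $h$-flexible schedule of length at most $b$. Apply Lemma A.3.

For $b=m-1$, put $K=\kappa(G)$, define $h$ in the same way, and let $W$ be an optimal plan. Applying Lemma A.4 to a sub-task attaining $\kappa(G)$ gives a crowded node. Lemma A.5 then gives an $h$-flexible schedule of length at most $m-1$. Apply Lemma A.3 again. ∎

### A.4. Finding a Missed Goal

Fix $S$ and the unknown walk $x_0,\dots,x_b$ of Theorem 5.4, and write $\kappa=\kappa(S)\ge1$. Step $u$ is the transition from time $u-1$ to time $u$. A time interval $[p,q]$ has length $q-p$ and consists of the steps $p+1,\dots,q$. Intervals are *non-overlapping* if they share no step. An interval $[p,q]$ with $p<q$ is a *loop* if

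$$d(x_p,x_q)\le(q-p)/2.$$

A *region* is any set $R\subseteq V$. Its diameter is measured by $d$. A *run* of $R$ is a maximal interval $[s,t]$, possibly with $s=t$, throughout which the walk is in $R$. The *budget* of $R$ is the total length of its runs. A *rerouting* chooses, for each run $[s,t]$, a walk of any length in the whole graph from $x_s$ to $x_t$.

Call $R$ *overloaded* if no rerouting of total length within the budget visits all of $S\cap R$. Call $R$ *known* if the procedure knows its runs and the positions at their endpoints. Whether a known region is overloaded can be decided without further queries.

**Lemma A.6.**

1. *$V$ is overloaded.*
2. *If an overloaded region is partitioned into two parts, one of them is overloaded.*
3. *An overloaded region contains a node of $S$ that the walk misses.*
4. *If $R$ is overloaded and has diameter at most $r$, then*

$$\sum_{\text{runs }[s,t]}\big(t-s-d(x_s,x_t)\big)\le2\kappa r.$$

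*Proof.* Part 1 follows from $b<\mathit{cost}(v_0,S)$.

For part 2, each run of the region consists of runs of the two parts joined by single steps. Reroutings of the parts within their budgets, joined by the same steps, give a rerouting of the region within its budget.

For part 3, the original runs form a rerouting within the budget, and they include every visit to the region.

For part 4, assume there is a run. Reroute every run along a shortest path. At the start of one run, insert a closed walk through $S\cap R$. By the definition of $\kappa$, this needs at most $\kappa r+r\le2\kappa r$ steps. The resulting total exceeds the budget, which gives the inequality. ∎

Let $R$ be as in part 4. Call a step *inner* if it belongs to a run. For a step $u$ of the run $[s,t]$, define its *waste* by

$$\mu(u)=1-d(x_s,x_u)+d(x_s,x_{u-1})\ \ge0.$$

The waste of a subinterval $[p,q]$ of the run telescopes to $q-p-d(x_s,x_q)+d(x_s,x_p)$, which is at least $q-p-d(x_p,x_q)$. This gives three facts.

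- **(W1)** The total waste of the inner steps is at most $2\kappa r$.
- **(W2)** A loop inside a run has waste at least half its length.
- **(W3)** If $R$ is known, the waste of an interval inside a run is determined by the positions at its endpoints.

The next lemma finds a cut near which the walk has little time and little waste, at all scales simultaneously. The existence of such a cut is an instance of the Hardy–Littlewood maximal inequality. What we need is to find one with few queries.

**Lemma A.7 (Cutting).** *Let $R$ be known and overloaded, with diameter at most $r$, where $1\le r\le2N$. Let $T$ be the number of times at which the walk is in $R$, and put $w=r/(4L)$. Let $\alpha$ be real, and let $f:V\to\mathbb R$ be given with $|f(x)-f(y)|\le d(x,y)$. With $O(L^3T/r)$ queries one can find $\lambda\in[\alpha,\alpha+w]$ such that:*

1. *the regions $R^-=\{v\in R:f(v)\le\lambda\}$ and $R^+=R\setminus R^-$ become known;*
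2. *any family of non-overlapping loops, each inside a run of $R$ and meeting both $R^-$ and $R^+$, has $O(\kappa L^3)$ members.*

*Proof.* The case $T=0$ is trivial. Otherwise give each inner step the weight

$$\nu(u)=\frac1T+\frac{\mu(u)}{2\kappa r}.$$

By (W1), the total weight is at most 2. For $0\le i\le L$, put

$$w_i=w\,2^{-i}(1-3/L)^i,\qquad\gamma_i=w_i/L.$$

Since $L\ge6$, we have $(1-3/L)^L\ge1/64$, so $w_i\ge w2^{-i}/64$. Also $\gamma_{L-1}<1$.

*Choosing the level.* We construct nested closed real intervals $J_0\supset\dots\supset J_L$, where $J_i$ has length $w_i$. At the start of stage $i$ we hold a family of *live blocks*. These are non-overlapping subintervals of runs whose endpoint positions are known. They have total weight at most $2^{1-i}$, and they contain every inner step $u$ with $f(x_u)\in J_i$. Initially $J_0=[\alpha,\alpha+w]$, and the live blocks are the runs of positive length.

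At stage $i<L$, subdivide the live blocks into blocks of at most $\lceil\gamma_i/2\rceil$ steps, and query the new endpoints. There are at most $2^{1-i}T$ live steps, so this takes at most $2^{2-i}T/\gamma_i\le256LT/w$ queries. Every step $u$ of a resulting block $[p,q]$ satisfies

$$|f(x_u)-f(x_q)|\le\lceil\gamma_i/2\rceil-1<\gamma_i/2.\tag{1}$$

Since $w_i=2w_{i+1}+3\gamma_i$, we can place two intervals of length $w_{i+1}$ in $J_i$, at distance $\gamma_i$ from each other and from the ends of $J_i$. Say that a block $[p,q]$ is *near* one of them if $f(x_q)$ is at distance less than $\gamma_i/2$ from it. No block is near both. By (W3), we know the weight of every block.

Let $J_{i+1}$ be the interval whose near blocks have the smaller total weight. Keep those blocks live and discard the others. The live weight is at least halved. By (1), every inner step with $f(x_u)\in J_{i+1}$ remains live. After the last stage, choose any $\lambda\in J_L$.

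*Weight near the level.* We claim that, for every $\ell\ge1$,

$$\nu\{u\text{ inner}:|f(x_u)-\lambda|\le\ell\}\ \le\ 256L\ell/w.\tag{2}$$

If $\ell>\gamma_0=w/L$, this holds because the total weight is at most 2. Otherwise choose $i\le L-2$ with $\gamma_{i+1}<\ell\le\gamma_i$. Since $\lambda\in J_{i+1}$, we have $[\lambda-\ell,\lambda+\ell]\subseteq J_i$. So the steps in (2) were live at the start of stage $i$, and their weight is at most

$$2^{1-i}\le256\,w_{i+1}/w=256L\gamma_{i+1}/w<256L\ell/w.$$

*Property 1.* Consider a block $[p,q]$ discarded at stage $i$. Then $|f(x_q)-\lambda|\ge\gamma_i/2$. By (1), for all its steps $u$, the position $x_u$ lies in the same part as $x_q$. The blocks still live at the end are single steps, and the starting positions of the runs are known. So we know which part the walk is in at every time it spends in $R$. This determines the runs of both parts.

To learn their endpoint positions, query both ends of every inner step that changes parts. Such a step has $|f(x_u)-\lambda|\le1$, so by (2) there are at most $256LT/w$ of them. In total we have made $O(L^2T/w)=O(L^3T/r)$ queries.

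*Property 2.* Let $\ell\in\{1,2,4,\dots,2^L\}$, and consider a loop of the family with length in $(\ell/2,\ell]$. It meets both parts, so all its steps satisfy $|f(x_u)-\lambda|\le\ell$. By (W2), its weight is at least $\ell/(8\kappa r)$. By (2), there are at most $2048L\kappa r/w=O(\kappa L^2)$ such loops. Summing over $\ell$ gives the claim. ∎

*Proof of Theorem 5.4.* Query $x_b$, so that $R=V$ is known and overloaded. We maintain both properties through phases

$$r=2^{\lceil\log N\rceil},\dots,4,2,1.$$

At the start of phase $r$, the diameter of $R$ is at most $r$.

During a phase we keep a set $Z$ of centers and a number $\alpha$ such that every node of $R$ is within distance $\alpha$ of $Z$. Initially $Z=R$ and $\alpha=0$. While $|Z|>1$, perform the following *round*.

1. Split $Z$ into $Z^-$ and $Z^+$, each of size at most $\lceil|Z|/2\rceil$.
2. Apply Lemma A.7 with $f(v)=d(v,Z^-)$.
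3. Replace $R$ by an overloaded part $R^-$ or $R^+$, replace $Z$ by the set with the same sign, and increase $\alpha$ by $w=r/(4L)$.

The invariant is preserved. With the old value of $\alpha$, nodes of $R^-$ are within $\lambda\le\alpha+w$ of $Z^-$. Nodes of $R^+$ are farther than $\alpha$ from $Z^-$, so they are within $\alpha$ of $Z^+$.

After at most $L$ rounds, one center remains and $\alpha\le r/4$. The diameter is then at most $r/2$. After the last phase, $R$ is a single node, which is a missed goal by Lemma A.6(3). There are at most $L^2$ rounds altogether.

It remains to bound $T$ in a round of phase $r$. List the $T$ times at which the walk is in $R$, and select every $2r$-th one, starting with the first. Consecutive selected times are at least $2r$ apart, and their positions are at distance at most $r$. They therefore delimit at least $T/(2r)-1$ non-overlapping loops.

Each of these loops that stays in $R$ has waste at least $r$, by (W2). By (W1), there are at most $2\kappa$ such loops.

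Every other loop leaves $R$, although its endpoints lie in $R$ and hence in all earlier regions. Consider the first round after which it was no longer contained in the current region. In that round it lay inside a run of the region being cut, and it met both parts. By Lemma A.7, each earlier round accounts for $O(\kappa L^3)$ of these loops. Consequently

$$\frac{T}{2r}-1\le2\kappa+L^2\cdot O(\kappa L^3).$$

So $T/r=O(\kappa L^5)$. Each round uses $O(\kappa L^8)$ queries, and the total is $O(\kappa L^{10})$. ∎

### A.5. Routing, Asymmetrical Case

*Proof of Theorem 5.5.* Choose $S$ attaining $\kappa_b$. We build a decision tree that finds a false clause under every assignment. An assignment need not describe a walk, so we first explain how to handle that.

Call the move and NOOP-at variables *position variables*. To *inspect* step $t$, branch on its position variables in a fixed order until two are true or none remains. An inspection has $N^{O(1)}$ outcomes. The *rank* of the step is the number of true variables found, namely 0, 1 or 2. For a step of rank 1, let $x_t$ be the node at which its true action ends. Regard step 0 as inspected, with rank 1 and $x_0=v_0$.

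Inspected steps $s<t$ are *in conflict* if $s$ has smaller rank than $t$, or if both have rank 1 and $d(x_s,x_t)>t-s$.

*A conflict leads to a false clause within $O(L)$ inspections.* Inspect a midpoint $u$. If $s$ has smaller rank than $t$, the rank increases on one of the two halves. The same is true if $s$ and $t$ have rank 1 and $u$ does not. If all three have rank 1, the triangle inequality gives a conflict on one half. By bisection we reach a conflict between steps $t-1$ and $t$.

Step $t-1$ has rank at most 1, so all its position variables are known. If a true position variable at $t$ requires a location not supplied at $t-1$, its precondition clause is false. (At $t=1$ no such variable is present.) Otherwise step $t-1$ has rank 1, and all true variables found at $t$ start at $x_{t-1}$. A distance conflict is then impossible, so $t$ has rank 2. Its two true variables falsify a mutex clause.

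*The tree.* Whenever the inspected steps contain a conflict, finish as above. Begin by inspecting step $b$. If it has positive rank, put $b'=b$. Otherwise use bisection to find $b'<b$ such that $b'$ has positive rank and $b'+1$ has rank 0.

As long as there is no conflict, all inspected steps up to $b'$ have rank 1 and all later ones have rank 0. The known positions then extend, by shortest paths and waiting, to a walk of length $b'$ from $v_0$.

Run the procedure of Theorem 5.4 for $S$ and $b'$, answering its queries by inspections. Unless a conflict appears, the answers agree with an actual walk. So the procedure returns some $g\in S$ within its query bound.

Now branch on all moves into $g$, at all steps, until one is true. This has $N^{O(1)}$ outcomes.

- If none is true, branch on the variables $\text{NOOP-visited-}g(t)$ in increasing order of $t$. The first true one has a false precondition clause. If all are false, the goal clause of $g$ is false.
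- If a move into $g$ is true at step $\tau$, inspect $\tau$. Without a conflict, we would have $\tau\le b'$ and $x_\tau=g$. Some walk would then agree with all answers and visit $g$, contrary to Theorem 5.4. So there is a conflict, and we finish as above.

Each branch has $O(\kappa_bL^{10})$ stages, each with $N^{O(1)}$ outcomes. The tree has size $\exp O(\kappa_bL^{11})$. ∎

### A.6. Several Vehicles

*Proof of Theorem 7.1.* We still have $m<2N$.

*Lower bound.* Put $K=\kappa_b$ and choose $S$ as in the proof of Theorem 5.3. There are $k$ walks of length at most $b$ that jointly visit $S$. For $g\in G\setminus S$, obtain $v,r,S'$ as before, with $\mathit{cost}(v,S')\ge(K-2)r$. Partition $S'$ into sets $S'_i$, each visited by the $i$-th walk. Since

$$\mathit{cost}(v,S')\le\sum_i\big(\mathit{cost}(v,S'_i)+r\big),$$

some part has cost at least $((K-2)/k-1)r$. Put $h=\lfloor((K-2)/k-29)/(238L)\rfloor$. We may assume $h\ge1$. By Lemma A.4, $g$ is crowded for one of the walks.

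Apply Lemma A.5 to each walk that has a crowded node, and divide the other walks into single-step legs. Pad all schedules to length $b$. Every goal is now a checkpoint of some schedule or is served by $h$ legs. The proof of Lemma A.3 applies to the legs of all $k$ schedules together, with each leg owning the position variables of its own vehicle. The graph has $O(kN)=O(N^2)$ vertices, which gives the bound.

*Upper bound.* Take runs from all $k$ walks, and give each vehicle its own budget. A region is overloaded if no rerouting that respects every budget visits $S\cap R$. Parts 1–3 of Lemma A.6 keep their proofs. The proof of part 4 applies to each vehicle separately, leaving the other vehicles' runs unchanged. So the total waste is at most $2k\kappa r$, and Lemma A.7 holds with $k\kappa$ in place of $\kappa$.

Once the $k$ final positions are queried, every connected component is known. By Lemma A.6(2), one of them is overloaded, and we start there. When bounding $T$, form loops separately for each vehicle. This gives at least $T/(2r)-k$ loops. The procedure therefore uses $O(k\kappa L^{10})$ queries.

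In Section A.5, define inspections, conflicts and the length $b'$ separately for each vehicle. Finding these lengths takes $O(kL)$ inspections. The rest of the argument is unchanged. ∎
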